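# Understanding the Curse of Dimensionality Through Centroid Ambiguity in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein median or barycenter of $n$ observed measures should represent the population from which they were drawn. Without regularity assumptions, the available guarantees deteriorate exponentially with the dimension $d$. It has been unclear whether the estimator or its analysis is responsible. We show that the estimator is. Over ground spaces of covering dimension $d\ge2$, the worst-case excess risk of both centroids is $n^{-1/d+o(1)}$, even when the empirical centroid is unique. In Euclidean space, one fixed population forces the rate $n^{-\Theta(1/d)}$ on every empirical median. Euclidean barycenters have the same worst-case behavior when their support is prescribed or when they are computed approximately. A regularized centroid attains $O(\sqrt{d\log n/n})$ in all these settings. The proofs place a locally decodable code inside the set of candidates that explain the sample almost equally well.

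## 1 Introduction

Images, documents and reward profiles are often treated as probability measures. A collection of such measures is commonly summarized by its Wasserstein barycenter [1] or median [2]. Empirical barycenters are consistent [3], but their sample complexity is much less understood. Throughout this paper, each measure is observed exactly, and the sample size is the number of measures. The familiar cost of estimating a measure from points plays no role.

Earlier guarantees either pay for the dimension or assume regularity. Ahidar-Coutrix, Le Gouic and Paris [4] used metric entropy and a variance inequality to obtain rates of order $n^{-1/d}$. Le Gouic, Paris, Rigollet and Stromme [5] highlighted this curse and removed it when the optimal maps are sufficiently well conditioned. Carlier, Delalande and Mérigot [6] obtained the rate $n^{-1/30}$ in $W_2$ under conditions that include upper and lower density bounds. For histograms with $M$ bins, the general bound for unregularized minimization is nearly linear in $M$, while mirror descent needs only $O(\log M)$ samples at fixed accuracy [7]. Empirical minimizers can overfit specially designed convex losses [8, 9, 10]. These results do not determine the rate for a transport loss.

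Our starting point is the Wasserstein centroid in Baheri's treatment of reward ambiguity in inverse reinforcement learning [11]. He regards all explanations of the observed behavior as a subset of Wasserstein space, measures its spread as the dimension grows, and represents it by a centroid. We study the estimation of centroids themselves. In our construction, each observation becomes a constraint on the possible explanations. We show that the surviving explanations can remain far apart, and that empirical minimization can select a bad one. We use no theorem from [11].

The construction borrows Reed–Muller local decoding [12], the clause encoding of a circuit, and the standard reduction from parity to connectivity. Briët, Naor and Regev [13] previously used locally decodable codes to produce geometric counterexamples. Our Euclidean embedding follows the idea of neighborly embeddings of Kalai and Wigderson [14]. Making a bad minimizer unique by a small perturbation goes back to [8].

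## 2 Preliminaries

Let $(\mathcal X,\varrho)$ be a compact metric space of diameter at most $2$, and let $p\in\{1,2\}$. For probability measures $\nu,\mu\in\mathcal P(\mathcal X)$,
$$W_p^p(\nu,\mu)=\min\mathbb E\,\varrho(y,x)^p,$$
where the minimum is over couplings of $y\sim\nu$ and $x\sim\mu$.

This loss lies in $[0,4]$ and is convex in $\nu$. Gluing couplings shows that it is $4$-Lipschitz in $\nu$ with respect to $W_1$, and $1$-Lipschitz when $p=1$. For finitely supported measures, $W_1(\nu,\nu')\le\|\nu-\nu'\|_1$.

For real $d\ge2$, let $\mathfrak M_d$ consist of those spaces that have an $\varepsilon$-net of size at most $(10/\varepsilon)^d$ for every $\varepsilon\le1$. For integer $d$, it contains every compact subset of the Euclidean unit ball $\mathbb B^d$.

The letters $c,C,d_0,n_0$ denote positive absolute constants. "With high probability" means with probability at least $1-\exp(-n^{1/3})$.

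## 3 Problem Formulation

A *population* is a distribution $P$ on $\mathcal P(\mathcal X)$. Given independent $\mu_1,\dots,\mu_n\sim P$, define
$$F(\nu)=\mathbb E_{\mu\sim P}W_p^p(\nu,\mu),\qquad F_n(\nu)=\frac1n\sum_{i=1}^nW_p^p(\nu,\mu_i).$$
The excess risk is $\mathcal E(\nu)=F(\nu)-\min F$. The *ambiguity set* at tolerance $\eta$ is
$$\mathcal A_n(\eta)=\{\nu\in\mathcal P(\mathcal X):F_n(\nu)\le\min F_n+\eta\}.$$
The elements of $\mathcal A_n(0)$ are the *empirical centroids*. They are medians when $p=1$ and barycenters when $p=2$. We ask two questions.

**1. Quantification.** How large can the excess risk be on the ambiguity set, as a function of $n$ and $d$?

**2. Selection.** Can a suitable choice among the empirical centroids avoid this error, or must the objective be changed?

## 4 Theoretical Results

We first record the upper bounds and then prove lower bounds in three settings. All proofs are in the supplementary material.

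**Theorem 1: Upper Bounds for Plain and Regularized Centroids.** Let $\mathcal X\in\mathfrak M_d$ and $n\ge3$. For every population and every $\eta\ge0$,
$$\mathbb E\sup_{\nu\in\mathcal A_n(\eta)}\mathcal E(\nu)\le\eta+Cn^{-1/d}(\log n)^{3/2}.$$
An entropy-regularized centroid $\tilde\nu$ on a net of $\mathcal X$ satisfies
$$\mathbb E\,\mathcal E(\tilde\nu)\le C\sqrt{d\log n/n}.$$

**Implications.** These bounds follow from standard chaining and stability arguments, and we claim no novelty for them; compare [4, 7, 8]. The second shows that finding a good representative is statistically easy. Any curse in the first is therefore a property of empirical minimization.

**Theorem 2: The Exact Exponent on Metric Spaces.** Let $p\in\{1,2\}$, $d\ge2$ and $n\ge n_0$. There are a space $\mathcal X\in\mathfrak M_d$ with $n^{1+o(1)}$ points and a population such that, with high probability, the empirical centroid $\hat\nu$ is unique and
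$$\mathcal E(\hat\nu)\ge n^{-1/d-o(1)}.$$
The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $d$.

**Implications.** The worst-case exponent over $\mathfrak M_d$ is exactly $1/d$, and no tie-breaking rule improves it. Taking $d=\log n$ also determines the dependence on the number of histogram bins. On $M$ points, the empirical centroid can need $M^{1-o(1)}$ samples to reach accuracy $M^{-o(1)}$. Regularization reaches that accuracy with $M^{o(1)}$ samples.

**Theorem 3: The Curse for Euclidean Medians.** Let $p=1$, $d\ge d_0$ and $\mathcal X=\mathbb B^d$. There is one population, concentrated on absolutely continuous measures, such that for every $n\ge n_0$, with high probability, every empirical median $\hat\nu$ satisfies
$$\mathcal E(\hat\nu)\ge n^{-C/d}(\log n)^{-C}.$$

**Implications.** Here the metric is Euclidean, the support of the median is free, and the population does not depend on $n$. By Borel–Cantelli, the bound holds almost surely for all large $n$.

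For a suitable constant $C'$ and any $\varepsilon\le d^{-C'}$, the lower bound exceeds $\varepsilon$ whenever $n_0\le n\le\varepsilon^{-d/(2C)}$. Together with Theorem 1, this gives sample complexity $(1/\varepsilon)^{\Theta(d)}$ in that range. The regularized median needs only $\widetilde O(d/\varepsilon^2)$ samples.

**Theorem 4: The Curse for Euclidean Barycenters.** Let $p=2$.

1. **Prescribed support.** For $d\ge d_0$ and $n\ge n_0$, there are a finite set $\mathcal X\subset\mathbb B^d$ and a population such that, with high probability, the empirical barycenter is unique and has excess risk at least $n^{-C/d}(\log n)^{-C}$.
2. **Free support.** For every $\alpha\in[1,2)$ there is $C_\alpha$ with the following property. For $d,n\ge C_\alpha$ and $\mathcal X=\mathbb B^d$, there are a population and a number $\varepsilon\ge n^{-C_\alpha/d}(\log n)^{-C_\alpha}$ such that, with high probability, $\mathcal A_n(\varepsilon^\alpha)$ contains a measure of excess risk at least $\varepsilon$.

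**Implications.** Numerical methods commonly prescribe a support or stop at a tolerance. Either choice admits the curse. Even an optimization error of $\varepsilon^{1.99}$ does not certify population error $\varepsilon$ at a rate whose exponent is independent of dimension.

## 5 Discussion

Each hard instance has two competing explanations. One is compatible with every possible observation. The other encodes the sample and is compatible only with what was seen. Their empirical risks differ by less than $1/n$. Local decoding makes their difference visible to a constant fraction of future observations.

Several questions remain open. We do not determine the fixed-dimensional rate of the *exact, free-support, Euclidean* barycenter. Our proof for medians uses the corner of the distance function to hold atoms in place, and squared distance has no corner. The Euclidean exponents match only up to a constant factor, and $d_0$ is large. Finally, we impose no uniform density bounds or variance inequality, so we do not claim that the bounds of [4, 5, 6] are sharp under their hypotheses.

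## 6 Conclusion

The dimension dependence in assumption-free guarantees for empirical Wasserstein centroids is real. The exponent is $1/d$ on general ground spaces and $\Theta(1/d)$ for Euclidean medians. It arises from ambiguity among nearly equivalent explanations of the sample, and entropy regularization removes it.

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] G. Carlier, E. Chenchene and K. Eichinger. Wasserstein medians: robustness, PDE characterization, and numerics. *SIAM J. Math. Anal.*, 2024.

[3] T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. *Probab. Theory Relat. Fields*, 2017.

[4] A. Ahidar-Coutrix, T. Le Gouic and Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Relat. Fields*, 2020.

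[5] T. Le Gouic, Q. Paris, P. Rigollet and A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. arXiv:1908.00828.

[6] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. arXiv:2209.10217.

[7] D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697.

[8] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

[10] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[11] A. Baheri. Understanding reward ambiguity through optimal transport theory in inverse reinforcement learning. arXiv, October 2023.

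[12] S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.

[13] J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 2012.

[14] G. Kalai and A. Wigderson. Neighborly embedded manifolds. *Discrete Comput. Geom.*, 2008.

## 7 Supplementary Material

### Proof of Theorem 1

For $u\le1$, round a measure to a $u$-net of $\mathcal X$. Then round its weights to a $u$-net of the simplex in $\ell_1$. This gives a uniform $8u$-net of the losses, with log-cardinality at most $(10/u)^d\log(3/u)$. Symmetrization and Dudley's entropy bound give, for $n^{-1/2}\le\varepsilon\le1$,
$$\mathbb E\sup_\nu|F_n(\nu)-F(\nu)|\le C\varepsilon+\frac C{\sqrt n}\int_\varepsilon^1(10/u)^{d/2}\sqrt{\log(3/u)}\,du.$$
Since $u(10/u)^{d/2}$ is nonincreasing, the integral is at most $\varepsilon(10/\varepsilon)^{d/2}\log^{3/2}(3/\varepsilon)$. Take $\varepsilon=10n^{-1/d}$; if this exceeds $1$, the claim is trivial. The first bound follows because $\mathcal E\le\eta+2\sup|F_n-F|$ on $\mathcal A_n(\eta)$.

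For the second bound, take an $n^{-1/2}$-net of size $M\le(10\sqrt n)^d$. Let $\tilde\nu$ minimize
$$F_n(\nu)+\lambda\sum_y\nu(y)\log\nu(y)$$
over measures on this net. The objective is $\lambda$-strongly convex in $\ell_1$. If replacing one observation produces $\tilde\nu'$, adding the two optimality inequalities gives
$$\lambda\|\tilde\nu-\tilde\nu'\|_1^2\le\frac8n\|\tilde\nu-\tilde\nu'\|_1.$$
Every loss therefore changes by at most $32/(\lambda n)$. Exchanging an observation with an independent copy shows that $\mathbb E[F(\tilde\nu)-F_n(\tilde\nu)]\le32/(\lambda n)$. Comparing with a rounded population minimizer yields
$$\mathbb E\,\mathcal E(\tilde\nu)\le\frac4{\sqrt n}+\lambda\log M+\frac{32}{\lambda n}.$$
Choose $\lambda=(nd\log n)^{-1/2}$. ∎

### Proof of Theorem 2

A *test* $T$ on a finite set is a distribution on nonempty subsets, called *cells*. The *defect* of a probability measure $\nu$ is
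$$B_T(\nu)=\min\Pr(y\notin E),$$
where the minimum is over couplings of $y\sim\nu$ and $E\sim T$. We say that $\nu$ *passes* $T$ if its defect is zero. For every set $U$,
$$B_T(\nu)\ge\nu(U)-T(E\cap U\ne\emptyset),\qquad B_T(\nu)\ge T(E\subseteq U)-\nu(U).\tag{1}$$

Given a set $V$ of Boolean variables, its *literals* are the elements of $V\times\{0,1\}$. We identify an assignment $z$ with the uniform measure on its true literals $(v,z_v)$. The *free cell* of $v$ is $\{(v,0),(v,1)\}$. Let $S_0$ be the uniform test on free cells.

**Lemma 1.** *A code that transport can read.* Let $m,h\ge2$ and $K\le h^m$. Let $Q$ be the power of two in $[mh,2mh)$, and put $N=Q^m$. There are a set $V\supseteq[K]$, assignments $z^I$ indexed by $I\subseteq[K]$ with $z_i^I=\mathbf1\{i\in I\}$, and tests $S_1,\dots,S_{34},T_1,\dots,T_K$ such that:

- (a) There are at most $CNQ^2$ variables and distinct cells. Each cell involves at most three variables.
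- (b) The measure $z^I$ passes $S_0,\dots,S_{34}$ and every $T_i$ with $i\in I$. It is the only measure that does so while giving zero mass to $(i,1)$ for every $i\in[K]\setminus I$.
- (c) If $i\notin I$, then $B_{T_i}(z^I)\ge\theta:=cQ^{-3}$.

**Proof.** Every test will be uniform on a list of $|V|$ cells.

*The code.* Choose $H\subset\mathbb F_Q$ of size $h$ and distinct points $a_1,\dots,a_K\in H^m$. Let $f_I$ be the polynomial of individual degrees below $h$ that equals $1$ at each $a_i$ with $i\notin I$ and vanishes elsewhere on $H^m$.

Its total degree is at most $Q-2$. Since $\sum_{x\in\mathbb F_Q}x^j=0$ for $0\le j\le Q-2$, it sums to zero on every line. In characteristic two, its sum on a line through $a_i$, with $a_i$ removed, is therefore $\mathbf1\{i\notin I\}$.

Write field elements in a binary basis whose first element is $1$. Define a binary word $b_I$ on $Z=\mathbb F_Q^m\times\mathbb Z_m$. Let $b_I(u,0)$ be the first bit of $f_I(u)$, and let $b_I(u,l)=0$ for $l\ne0$.

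Index the coordinates of $u$ by $\mathbb Z_m$, and fix a generator $\lambda$ of $\mathbb F_Q^\times$. Define a permutation $\sigma_i$ of $Z$ as follows: at $(u,l)$, replace $u_l$ by $a_{i,l}+\lambda(u_l-a_{i,l})$ and increase $l$ by one. Then
$$\sigma_i^m(u,0)=(a_i+\lambda(u-a_i),0).$$
Discard the cycle through $(a_i,0)$. Each remaining cycle has length $q=m(Q-1)$ and meets layer $0$ in one punctured line. There are $(N-1)/(Q-1)\ge N/Q$ such cycles. On each of them, the parity of $b_I$ is $\mathbf1\{i\notin I\}$.

*The circuit.* Compute the table of $f_I$ from the input bits $\mathbf1\{i\in I\}$ by interpolating one coordinate at a time. There are $m$ stages with at most $N$ entries each. Every entry is a fixed linear combination of $h$ earlier entries. Hence $O(mNh\log^2Q)=O(NQ^2)$ Boolean gates suffice.

Use gates with at most two inputs, and insert copy gates so that each variable feeds at most two gates. For every $\omega\in Z$, include two output gates $v_{\omega,0},v_{\omega,1}$, both computing $b_I(\omega)$. The size remains $O(NQ^2)$. Let $V$ consist of all inputs and gates, and let $z^I$ list their values.

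For each gate and each assignment to its inputs, write the clause stating that these inputs imply the correct output. A clause has at most three variables, and a variable occurs in at most twelve clauses. Greedy coloring splits the clauses into $34$ classes, with no variable repeated within a class.

Each class defines a test $S_k$. A clause on $j$ variables contributes one cell containing its satisfying literals and $j-1$ cells containing all $2j$ literals of those variables. Every unused variable contributes its free cell. The assignment $z^I$ passes this test: match one true satisfying literal to the first cell, and match the other true literals to the remaining cells.

*The decoding tests.* In $T_i$, input variable $i$ contributes the cell $\{(i,1)\}$.

For each retained cycle $\omega_1,\dots,\omega_q$ of $\sigma_i$, form a graph with nodes $\{0,\dots,q\}\times\{0,1\}$. Regard the literal $(v_{\omega_k,e},z)$ as an edge from $(k-1,e)$ to $(k,e\oplus z)$. Every node except $(0,0)$ and $(q,1)$ contributes the cell of its incident literals. This gives $2q$ cells for $2q$ variables. All remaining variables contribute their free cells.

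Under $z^I$, the true literals in this graph form two disjoint paths. If $i\in I$, the parity is zero. Each path then has exactly one endpoint without a cell. Matching every edge to its endpoint farther from that node shows that $z^I$ passes $T_i$.

If $i\notin I$, one path joins $(0,0)$ to $(q,1)$. Its $q$ edges meet only $q-1$ cells. Apply (1) to the union of these paths over all retained cycles. The defect is at least $N/(Q|V|)$, which proves (c).

A node cell involves at most three variables. It is determined by a bit and at most two consecutive positions of a cycle. Over all $i$, a position has at most $Q$ possible successors. There are thus $O(mNQ)=O(NQ^2)$ distinct node cells. The other cells number $O(|V|)$, proving (a).

Finally, suppose $\nu$ satisfies the conditions in (b). Passing $S_0$ gives each variable total mass $1/|V|$. For $i\in I$, the singleton cell of $T_i$ puts all this mass on $(i,1)$. For the other inputs, it is on $(i,0)$ by assumption.

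Proceed through the circuit in order. Once a gate's inputs are concentrated on their correct values, the corresponding clause has only one satisfying literal that can carry mass, namely the correct output. By (1), that literal has mass $1/|V|$. Hence $\nu=z^I$. ∎

**Nine copies.** The following duplication will be needed in Euclidean space. We make it now so that all the proofs can share one construction. Put
$$Y=V\times\{0,1,2\}\times\mathbb Z_9.$$
The nine points with given $(v,e)$ form a *polygon*. The *color* of $(v,e,j)$ is $j\bmod3$.

For $e\in\{0,1,2\}$ and $a\in\{0,3,6\}$, the map $(v,z)\mapsto(v,e,a+e+z)$ embeds a copy of the literals in $Y$. These nine copies are disjoint. Lift each test by choosing a copy uniformly, and keep its name. Lift $z^I$ in the same way, and call the resulting measure $\nu_I$.

Parts (b) and (c) of Lemma 1 remain valid. Indeed, a measure passing the lifted tests gives each copy mass $1/9$ and passes the original tests within each copy. For (c), forgetting the copy cannot increase the defect.

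On polygon $(v,e)$, the measure $\nu_I$ occupies the three vertices of color $e+z_v^I$. It therefore passes the *balance test* $S_{\rm bal}$, which is uniform on the cells
$$\{(v,e,j):e\in\{0,1,2\}\},\qquad v\in V,\ j\in\mathbb Z_9.$$
These cells are monochromatic. If $Y_a$ is a color class, (1) gives
$$|\nu(Y_a)-1/3|\le B_{S_{\rm bal}}(\nu).\tag{2}$$

**Realizations.** Let $U_i\subset Y$ contain the nine copies of the input literal $(i,1)$. A *realization with gap* $\gamma$ consists of a metric space containing $Y$, a point $x_E$ for every cell, and a further point $x_E^*$ for every cell of $S_0$. We require, for some number $r$ and all $y\in Y$:

- **(R1)** $\varrho(x_E,y)^p=r$ if $y\in E$, and $\varrho(x_E,y)^p\ge r+\gamma$ otherwise.
- **(R2)** $\varrho(x_E^*,y)^p\ge r+w(y)$, with equality if $y\in E$. Here $w:Y\to[0,\gamma/(2K)]$ is positive exactly on $\bigcup_iU_i$.

Let $\mu_T$ be the law of $x_E$ for $E\sim T$, and let $\mu_*$ be the law of $x_E^*$ for $E\sim S_0$. The $37$ measures $\mu_{S_0},\dots,\mu_{S_{34}},\mu_{S_{\rm bal}},\mu_*$ are called *auxiliary*.

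The population $P_0$ chooses, with equal probability, either a uniform auxiliary measure or $\mu_{T_i}$ for a uniform $i\in[K]$.

**Lemma 2.** *Selection of the overfitting explanation.* Suppose $\theta\ge1/K$. Consider $n\le K/2$ observations, some or all of which come from $P_0$. Write $\hat\pi$ for frequencies among all $n$ observations, and let $I=\{i:\hat\pi(T_i)>0\}$. For $\nu\in\mathcal P(Y)$, let $G(\nu)$ be the contribution of the observations from $P_0$ to $F_n(\nu)-F_n(\nu_I)$. Then
$$G(\nu)\ge R(\nu):=\frac\gamma2\sum_T\hat\pi(T)B_T(\nu)+\hat\pi(*)\sum_{i\notin I}\int_{U_i}w\,d\nu.\tag{3}$$
If every auxiliary measure was observed, then $R(\nu)=0$ only for $\nu=\nu_I$. Moreover,
$$\mathbb E_{\mu\sim P_0}\big[W_p^p(\nu_I,\mu)-W_p^p(\nu_{[K]},\mu)\big]\ge\gamma\theta/8.\tag{4}$$

**Proof.** By (R1), $W_p^p(\nu,\mu_T)\ge r+\gamma B_T(\nu)$, and the cost equals $r$ when $\nu$ passes. By (R2), $W_p^p(\nu,\mu_*)\ge r+\int w\,d\nu$, with equality for every $\nu_J$. Consequently,
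$$G(\nu)\ge\gamma\sum_T\hat\pi(T)B_T(\nu)+\hat\pi(*)\int w\,d(\nu-\nu_I).$$
For $i\in I$, each $y\in U_i$ is a singleton cell of $T_i$ with probability $\nu_I(y)$. Apply (1) to the points of $U_i$ at which $\nu(y)<\nu_I(y)$. Since $\hat\pi(T_i)\ge1/K$,
$$\int_{U_i}w\,d(\nu-\nu_I)\ge-\frac\gamma{2K}B_{T_i}(\nu)\ge-\frac\gamma2\hat\pi(T_i)B_{T_i}(\nu).$$
For $i\notin I$, we have $\nu_I(U_i)=0$. Summing proves (3). The uniqueness statement is Lemma 1(b).

The measure $\nu_{[K]}$ passes every test. The measure $\nu_I$ has defect at least $\theta$ on at least half of the $T_i$. The left side of (4) is therefore at least
$$\frac{\gamma\theta}4-\frac1{74}\cdot\frac\gamma{2K}\ge\frac{\gamma\theta}8.\qquad∎$$

In each proof below, we track at most $41$ sample frequencies. Call the sample *regular* if each is within $t=n^{-1/3}$ of its expectation. By Hoeffding's inequality, the sample is regular with high probability for $n\ge n_0$.

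**Proof of the theorem.** Apply Lemma 1 with
$$K=2n,\qquad m=\lceil\sqrt{\log K}\rceil,\qquad h=\lceil K^{1/m}\rceil.$$
Then $Q\le4mK^{1/m}=K^{o(1)}$ and $N\le(4m)^mK=K^{1+o(1)}$. In particular, $\theta=K^{-o(1)}$.

Let $X$ be the set of symbols $x_E,x_E^*$. Put $M=\max(|X|,|Y|)=K^{1+o(1)}$ and $\gamma=M^{-1/d}/10$. The ground space has five clusters: $Y$ and four copies of $X$. Define distances as follows.

- Number each cluster consecutively. Within it, points $a,b$ have distance $\gamma|a-b|^{1/d}$.
- Points in different copies of $X$ have distance $2$.
- If $y\notin E$, both $x_E$ and $x_E^*$ have distance $1+\gamma$ from $y$.
- If $y\in E$, their distances from $y$ are $1$ and $1+\frac\gamma{6K}\mathbf1\{y\in\bigcup_iU_i\}$, respectively.

This is a metric. Within each cluster, the formula defines a metric with nonzero values in $[\gamma,1/10]$. Distances from two points of one cluster to an outside point differ by at most $\gamma$. Triangles meeting three clusters have all sides in $[1,2]$.

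Each cluster has an $\varepsilon$-net of size $\lceil\varepsilon^{-d}\rceil$, so the space belongs to $\mathfrak M_d$. Each copy of $X$ satisfies (R1) and (R2) with $r=1$, and all four have the same costs to $Y$.

Let $P$ draw from $P_0$ and place the resulting measure in a uniformly chosen copy of $X$. Track the frequencies of the auxiliary measures and of the four copies. On a regular sample, every auxiliary measure appears, and each copy has frequency at most $1/3$.

A unit of centroid mass in a copy of $X$ incurs average cost at least $\frac23\,2^p$. Moving it to any point of $Y$, while retaining the couplings, gives cost at most $1.1^p<\frac23\,2^p$. Every empirical centroid is therefore supported on $Y$. By Lemma 2, it equals $\nu_I$, and its excess risk is at least $\gamma\theta/8=n^{-1/d-o(1)}$. ∎

### Proof of Theorem 3

From now on, apply Lemma 1 with $h=m$, where $m$ is the least integer satisfying $m^m\ge K$. For large $K$, we have $m\le\log K$ and $N\le m^{3m}\le K^6$. Thus
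$$|V|\le K^7,\qquad\theta\ge c(\log K)^{-6}.$$

**Lemma 3.** *Euclidean realization.* For $d\ge22$ and $p\in\{1,2\}$, there is a realization in $\mathbb B^{d-1}$ with
$$\gamma\ge cK^{-C/d}(\log K)^{-2}.$$
Its polygons are congruent regular planar nonagons. Their centers have norm $1/2$ and are at least $100$ circumradii apart.

**Proof.** Put
$$k=\min\{\lfloor(d-1)/21\rfloor,\lceil\log K\rceil\},\qquad L=\lceil8(3|V|)^{3/k}\rceil\le CK^{C/d}.$$
Assign a word in $\mathbb Z_L^k$ to each of the $3|V|$ polygons, so that any two words agree in fewer than $k/3$ positions. A greedy choice works because each word excludes at most $2^kL^{2k/3}$ words.

Let $\vartheta_l(u)$ be $2\pi/L$ times the $l$-th symbol of polygon $u$. Define the unit vector
$$\psi(u)=\frac1{2\sqrt k}\big(1,\cos\vartheta_l(u),\sin\vartheta_l(u),\dots,\cos3\vartheta_l(u),\sin3\vartheta_l(u)\big)_{l\le k}\in\mathbb R^{7k}.$$
For a set $A$ of at most three polygons, let
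$$q_A(u)=\sum_{l=1}^k\prod_{u'\in A}L^2\big(1-\cos(\vartheta_l(u)-\vartheta_l(u'))\big).$$
This function vanishes on $A$. It is at least $1$ elsewhere, because some symbol of $u$ differs from the corresponding symbol of every $u'\in A$.

Each summand is a trigonometric polynomial of degree at most three, bounded by $8L^6$. By Parseval's identity,
$$q_A(u)=\langle\xi_A,\psi(u)\rangle,\qquad|\xi_A|\le\Lambda:=CkL^6.$$
Taking $A$ to be a singleton shows that distinct vectors $\psi(u)$ are at least $1/\Lambda$ apart.

Let $g_j=(\cos(2\pi j/9),\sin(2\pi j/9))$ and $s=1/(100\Lambda)$. Place vertex $j$ of polygon $u$ at
$$y(u,j)=\tfrac12\psi(u)\otimes(1,sg_j)\in\mathbb R^{21k}.$$
The polygons have the stated geometry, and all their vertices have the same norm.

Every cell $E$ meets a set $A$ of at most three polygons, each in one vertex or two adjacent vertices. For $u'\in A$, choose an affine function $\phi_{u'}$ on the plane that vanishes at the corresponding $g_j$ and is at least $1$ at the other vertices. Its coefficients can be bounded by an absolute constant. The expression
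$$q_A(u)+\sum_{u'\in A}q_{A\setminus\{u'\}}(u)\phi_{u'}(g_j)$$
is zero on $E$ and at least $1$ on $Y\setminus E$. It has the form $\langle\zeta_E,y(u,j)\rangle$, where $0<|\zeta_E|\le C\Lambda^2$. The same construction applies to every singleton.

Set $x_E=-\zeta_E/|\zeta_E|$ and $\gamma=1/(2\max_E|\zeta_E|)$. With $r_0^2=1+|y|^2$, which is constant on $Y$,
$$|x_E-y|^2=r_0^2+2\langle\zeta_E,y\rangle/|\zeta_E|.$$
This equals $r_0^2$ on $E$ and is at least $r_0^2+4\gamma$ elsewhere on $Y$. Distances are at most $2$, so (R1) holds for both values of $p$, with $r=r_0^p$.

For a free cell of a non-input variable, put $x_E^*=x_E$. For a free cell $E=\{y_0,y_1\}$ of an input variable, with $y_1\in U_i$, put
$$x_E^*=-\frac{\zeta_E+\tau\zeta_{\{y_0\}}}{|\zeta_E+\tau\zeta_{\{y_0\}}|}.$$
Choose $\tau>0$ so small that every cost changes by at most $\gamma/(2K)$. The cost at $y_0$ remains $r$. The cost at $y_1$ increases by a positive amount, which we call $w(y_1)$. Set $w=0$ outside $\bigcup_iU_i$. Costs outside a cell remain at least $r+\gamma/2$, proving (R2). ∎

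We next add three measures that hold the centroid near $Y$. If $p=1$, keep the polygons as they are. If $p=2$, dilate each about its center by $1/\kappa$, where $\kappa=(1+2\cos40^\circ)/3$. Let the *anchor* $\alpha_a$ be uniform on the resulting vertices of color $a$. Put
$$f_a(y)=\operatorname{dist}(y,\operatorname{supp}\alpha_a)^p.$$

**Lemma 4.** *Anchoring.* There is a number $\beta$ such that $W_p^p(\nu_J,\alpha_a)=\beta/3$ for all $J,a$, and
$$\sum_{a=0}^2f_a(y)\ge\beta+0.3\operatorname{dist}(y,Y)^p\qquad\text{for all }y\in\mathbb R^d.$$
For $p=1$, we have $\beta=2\ell$, where $\ell$ is the side length of a polygon.

**Proof.** Rescale so that the anchor polygons have circumradius one. Set $\beta=2\ell=4\sin20^\circ<1.37$ if $p=1$, and $\beta=3(1-\kappa^2)<0.87$ if $p=2$.

Sending each occupied vertex of $\nu_J$ to its nearest anchor vertex of color $a$ is a bijection, so this plan is optimal. The three polygons of a variable use the three offsets $0,1,-1$. The average cost is therefore $\beta/3$.

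Now take one anchor vertex $x_a$ of each color, and put $\Sigma=\sum_a|y-x_a|^p$. It suffices to bound $\Sigma$.

Suppose first that the vertices are consecutive, and relabel them so that $x_1$ is in the middle. For $p=1$, the unit vectors from $x_0$ and $x_2$ toward $x_1$ have a sum of norm $2\cos70^\circ<0.7$. Convexity of the two outer distances gives $\Sigma\ge2\ell+0.3|y-x_1|$. For $p=2$, the mean $\bar x$ of the three vertices belongs to $Y$, and $\Sigma=\beta+3|y-\bar x|^2$.

Otherwise, the vertices either meet different polygons or have cyclic gaps $(1,4,4)$ or $(2,2,5)$. In each case, two are at distance at least $2\sin80^\circ>1.96$.

For $p=1$, this gives $\frac34\Sigma\ge\beta$. Also, $\frac14\Sigma\ge\frac34\operatorname{dist}(y,Y)$.

For $p=2$, it gives $\Sigma>1.92>2\beta$. Moreover, $\operatorname{dist}(y,Y)\le\sqrt\Sigma+1-\kappa\le1.2\sqrt\Sigma$. Hence
$$\Sigma\ge\beta+\Sigma/2\ge\beta+0.3\operatorname{dist}(y,Y)^2.\qquad∎$$

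Let $P_\delta$ draw from $P_0$ with probability $\delta$ and otherwise choose a uniform anchor. Track the frequencies of the anchors and the auxiliary measures. Fix an absolute constant $C_1$ such that, for large $K$,
$$\varepsilon_K:=K^{-C_1/d}(\log K)^{-C_1}\le\gamma\theta/8.$$
The anchors assign equal costs to all $\nu_J$. Thus (4) gives, under $P_\delta$,
$$F(\nu_I)-F(\nu_{[K]})\ge\delta\varepsilon_K.\tag{5}$$

**Proof of the theorem.**

*Step 1: One range of sample sizes.* Take $p=1$, $\delta=1/25$ and $K/4\le n\le K/2$. For $d\ge d_0$ and large $K$, we have $\gamma\ge K^{-1/4}$. Assume the sample is regular.

Given $\nu\in\mathcal P(\mathbb B^d)$, move each point to a nearest point of $Y$. Call the resulting measure $\bar\nu$, and put $D=\int\operatorname{dist}(y,Y)\,d\nu$. On $Y$, we have $f_a=\ell\,\mathbf1_{Y\setminus Y_a}$. Since $\ell\le1$, equation (2) implies
$$\left|\int f_a\,d\nu-\beta/3\right|\le D+B_{S_{\rm bal}}(\bar\nu).$$
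Each anchor has probability $0.32$, and $W_1(\nu,\alpha_a)\ge\int f_a\,d\nu$. By Lemma 4, the anchors contribute at least
$$0.096D-3t\big(D+B_{S_{\rm bal}}(\bar\nu)\big)$$
to $F_n(\nu)-F_n(\nu_I)$.

The other observations have total frequency at most $0.04+3t$. By the triangle inequality, they contribute at least $G(\bar\nu)-(0.04+3t)D$.

For large $K$, we have $t\le0.001$ and
$$3t\le\frac\gamma4\hat\pi(S_{\rm bal}),$$
because $t=O(K^{-1/3})$, $\gamma\ge K^{-1/4}$ and $\hat\pi(S_{\rm bal})\ge\delta/74-t$. Combining these estimates with (3),
$$F_n(\nu)-F_n(\nu_I)\ge0.05D+\tfrac12R(\bar\nu).$$
Every auxiliary measure has been observed. Thus $\nu_I$ is the unique empirical median, and (5) bounds its excess risk below by $\varepsilon:=\varepsilon_K/25$.

*Step 2: Absolute continuity.* For fixed $K$, there are finitely many regular samples in this range of $n$. By compactness and uniqueness, there is $\eta>0$ such that, for each of them, $\mathcal A_n(\eta)$ lies within $W_1$-distance $\varepsilon/4$ of its $\nu_I$.

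Replace each measure in the population by an absolutely continuous measure on $\mathbb B^d$ within distance $\min(\eta/2,\varepsilon/8)$. Every new empirical median is an old $\eta$-minimizer. Its new excess risk is at least
$$\varepsilon-\varepsilon/4-2(\varepsilon/8)=\varepsilon/2.$$

*Step 3: One population for all sample sizes.* For $j\ge j_0$, take the population of Step 2 with $K=2^{j+2}$. Rescale it into a ball $\mathsf B_j\subset\mathbb B^d$ of radius $\rho_j=1/(12j^2)$. Arrange these balls along a diameter so that their sixfold enlargements are disjoint.

Choose weights $m_j\propto j^{-2}$ summing to one. Draw the components $\mu^j$ independently, and let $P$ be the law of $\mu=\sum_jm_j\mu^j$. Every such measure is absolutely continuous.

We claim that the median problem separates across the balls. Let $\mathsf B_j^+$ be the threefold enlargement of $\mathsf B_j$. Given $\nu$, put $a_j=\nu(\mathsf B_j^+)$. Project $\nu|_{\mathsf B_j^+}$ onto $\mathsf B_j$. If $a_j>m_j$, scale this measure down to mass $m_j$. Otherwise, add the missing mass at the center. Call the result $m_j\nu^j$. We show that, for every $\mu$ of the above form,
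$$\sum_jm_jW_1(\nu^j,\mu^j)\le W_1(\nu,\mu),\tag{6}$$
with strict inequality unless $\nu=\sum_jm_j\nu^j$.

In an optimal plan from $\nu$ to $\mu$, call a pair $(y,x)$ *internal* if it belongs to some $\mathsf B_j^+\times\mathsf B_j$. Let $b_j$ be the mass of these pairs for index $j$. Projecting and scaling them gives a partial plan between $m_j\nu^j$ and $m_j\mu^j$ at no greater cost. The unmatched mass is at most $(m_j-b_j)+(a_j-b_j)$, and it can be matched at cost at most $2\rho_j$ per unit.

Charge this additional cost to the non-internal pairs. Such a pair with $x\in\mathsf B_j$ is charged $2\rho_j$, plus $2\rho_l$ if $y\in\mathsf B_l^+$. Its original length exceeds $2\rho_j$. In the latter case, its length is at least $5\rho_j+3\rho_l$. Each charge is therefore strictly below the original cost.

This proves (6). Equality requires all pairs to be internal and no mass to be moved by projection, which forces $\nu=\sum_jm_j\nu^j$.

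Conversely, combining componentwise plans gives
$$W_1\Big(\sum_jm_j\nu^j,\mu\Big)\le\sum_jm_jW_1(\nu^j,\mu^j).$$
Every empirical median thus has the form $\sum_jm_j\nu^j$, and both risks are additive on measures of this form. Each $\nu^j$ must be an empirical median of the $j$-th components.

For $2^j\le n<2^{j+1}$, apply Step 2 to component $j$. With high probability, the total excess risk is at least
$$m_j\rho_j\,\varepsilon_{2^{j+2}}/50\ge n^{-C/d}(\log n)^{-C}.\qquad∎$$

### Proof of Theorem 4

Take $K=2n$ and use Lemma 3 with $p=2$.

**Part 1.** Let $X$ be the set of points $x_E,x_E^*$. We first work on
$$(Y\times\{0\})\cup(X\times\{-4,4\})\subset\mathbb R^d.$$
Draw a measure from $P_0$ and place it at height $4s$, where $s$ is an independent uniform sign. Track the auxiliary and sign frequencies. On a regular sample, every auxiliary measure appears, and the mean sign satisfies $|\bar s|\le1/4$.

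Suppose $\nu$ puts mass $a$ at nonzero heights. Each observation has constant height, so its transport cost splits into horizontal and vertical parts. Relative to $\nu_I$, the average vertical cost increases by at least
$$16a-32|\bar s|a\ge8a.$$
Move this mass to a fixed point of $Y$, obtaining $\bar\nu\in\mathcal P(Y)$. Each horizontal cost changes by at most $4a$. By (3),
$$F_n(\nu)-F_n(\nu_I)\ge4a+R(\bar\nu).$$
Hence $\nu_I$ is the unique empirical barycenter. By (4), its excess risk is at least $\varepsilon_K$. Scaling the ground set by $1/5$ places it in $\mathbb B^d$ and divides all risks by $25$.

**Part 2.** Choose $b\ge1$ with $2b>\alpha(b+1)$. Use the population $P_\delta$, with
$$\delta=\varepsilon_K^b,\qquad\varepsilon=\varepsilon_K^{b+1}.$$
For $d$ and $n$ sufficiently large in terms of $\alpha$, we have $\delta\le0.1$ and $t\le\delta^2$. Equation (5) gives $\mathcal E(\nu_I)\ge\varepsilon$.

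Assume the sample is regular. For any $\nu\in\mathcal P(\mathbb B^d)$, let $\bar\nu$ be its nearest-point projection onto $Y$, and put
$$D=\left(\int\operatorname{dist}(y,Y)^2\,d\nu\right)^{1/2}.$$
Each anchor has probability at least $0.3$, and all losses lie in $[0,4]$. By Lemma 4, the anchors contribute at least $0.09D^2-12t$ to $F_n(\nu)-F_n(\nu_I)$.

The other observations have total frequency at most $2\delta$. Since $W_1(\nu,\bar\nu)\le D$, they contribute at least $G(\bar\nu)-8\delta D\ge-8\delta D$. Therefore
$$F_n(\nu)-F_n(\nu_I)\ge0.09D^2-8\delta D-12t\ge-C\delta^2.$$
We have $2b>\alpha(b+1)$, and $\varepsilon_K\to0$ uniformly in $d$. For large $n$, it follows that $C\delta^2\le\varepsilon^\alpha$. Thus $\nu_I\in\mathcal A_n(\varepsilon^\alpha)$, while
$$\mathcal E(\nu_I)\ge\varepsilon\ge n^{-C_\alpha/d}(\log n)^{-C_\alpha}.\qquad∎$$
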